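\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\true}{\texttt{true}}
\newcommand{\tup}[1]{\langle #1 \rangle}
\newcommand{\lab}{\mbox{\textsc{Label}}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Counting with Labels: A Short Hardness Proof for Trace-Set Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Why is it hard to find the conjunctions that best explain the running times of
a set of program traces? Tizpaz-Niari et al.\ proved that finding a maximum
likelihood conjunctive discriminant is NP-hard by encoding the size of a hitting
set in the value of the likelihood. We give a proof in which no likelihood is
computed. Following a classical construction of Haussler, we take as traces the
edges of a graph and one trace in which nothing happens. The number of labels
then bounds the size of a vertex cover. The same few lines show that it is
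NP-hard even to decide whether the maximum likelihood is positive. A separate
identity recovers hardness for two labels.
\end{abstract}

\section{Introduction}

Runs of a program can be sorted into timing classes, and an analyst would like
to explain each class by facts such as which methods were called. Tizpaz-Niari,
\v{C}ern\'y, Chang, Sankaranarayanan, and Trivedi~\cite{TCCST17} formalize this
task as \emph{trace-set discrimination}. An instance consists of predicates,
timing labels, and traces whose labels are uncertain. Their main
theorem~\cite[Theorem~1]{TCCST17} says that choosing one conjunction per label
so as to maximize the likelihood is NP-hard.

Their reduction starts from minimum weight monotone SAT and has two parts. One
family of traces forces a conjunction to meet every clause. A second family,
with a noise parameter $\varepsilon$, charges for each conjunct, so that a
solution using $k$ of the $m$ variables has likelihood
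$\varepsilon^k(1-\varepsilon)^{m-k}$.

We observe that the problem already contains a counter: a discriminant for $k+1$
labels has only $k$ formulae to choose. With this counter we can drop the second
family of traces, the noise parameter, and the calculation and comparison of
likelihoods. This note contains the following:
\begin{itemize}
\item We prove the theorem of~\cite{TCCST17} by a reduction from vertex cover
that involves no calculation (Section~\ref{sec:problem}). The NP-hardness of
vertex cover is the only outside fact that the proof uses.
\item We note that this reduction rules out every approximation factor and
tolerates negated predicates (Section~\ref{sec:consequences}).
\item The theorem takes the labels as part of the input, and our proof uses that
freedom. The original reduction needs only two labels, so we also give a short,
independent argument for that special case (Section~\ref{sec:two}).
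\end{itemize}

\section{Covering Traces with Labels}

Consider a program with methods $f_1,\dots,f_5$, and let $p_i$ say that $f_i$ was
called. Four slow runs call the pairs
\[
\{f_1,f_2\},\quad \{f_2,f_3\},\quad \{f_3,f_4\},\quad \{f_4,f_5\}.
\]
Each is equally likely to belong to either of two slow classes, $\ell_1$ and
$\ell_2$. An idle run calls nothing and certainly belongs to the fast class
$\ell_3$. The rule ``if $p_2$ then $\ell_1$, else if $p_4$ then $\ell_2$, else
$\ell_3$'' is compatible with all these runs.

Now add a slow run that calls $\{f_5,f_1\}$. The conjunction for a slow class has
to mention some method, or it would capture the idle run. Each method occurs in
only two of the five slow runs, so two conjunctions cannot capture them all. No
compatible rule exists, because the $5$-cycle has no vertex cover of size two.
The proof below is this argument for an arbitrary graph.

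\section{Trace-Set Discrimination Problem}
\label{sec:problem}

We recall the setting of~\cite{TCCST17}. Probabilities in the input are rational
numbers written in binary.

\begin{definition}[Instances]
An instance consists of predicates $p_1,\dots,p_m$, labels
$\ell_1,\dots,\ell_K$, and traces $\tup{\tau_1,d_1},\dots,\tup{\tau_N,d_N}$.
Here $\tau_i$ assigns a truth value to each predicate, and $d_i$ is a
probability distribution on the labels.
\end{definition}

\begin{definition}[Conjunctive Discriminants]
A \textbf{conjunctive discriminant} is a tuple
$\Psi=\tup{\varphi_1,\dots,\varphi_K}$ of conjunctions of unnegated predicates,
with $\varphi_K=\true$. Any $\varphi_j$ may be the empty conjunction $\true$. We
set $\lab(\tau,\Psi)=\ell_j$ for the least $j$ such that $\tau$ satisfies
$\varphi_j$.
\end{definition}

\begin{definition}[Likelihood]
The \textbf{likelihood} of $\Psi$ is
$\lambda(\Psi)=\prod_{i=1}^N d_i(\lab(\tau_i,\Psi))$.
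\end{definition}

A \emph{vertex cover} of a graph $G=(V,E)$ is a set of vertices that meets every
edge. Given $G$ and $1\le k\le |V|$, it is NP-complete to decide whether $G$ has
a vertex cover of size at most $k$~\cite{Karp72}.

\begin{theorem}\label{thm:main}
Finding a conjunctive discriminant of maximum likelihood is NP-hard. So is
deciding whether the maximum likelihood is positive.
\end{theorem}

\begin{proof}
Given $G$ and $k$, take a predicate $p_v$ for each vertex $v$, and labels
$\ell_1,\dots,\ell_{k+1}$. Each edge $\{u,v\}$ becomes a trace in which only
$p_u$ and $p_v$ are true, with the uniform distribution on
$\ell_1,\dots,\ell_k$. Add one \emph{idle} trace in which no predicate is true,
with all its probability on $\ell_{k+1}$. Then
$\tup{\varphi_1,\dots,\varphi_k,\true}$ has positive likelihood exactly when
\[
\text{every edge satisfies one of $\varphi_1,\dots,\varphi_k$, and the idle
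trace satisfies none.}\tag{$*$}
\]

If $\{v_1,\dots,v_k\}$ is a vertex cover, then $(*)$ holds for
$\varphi_j=p_{v_j}$. Conversely, suppose that $(*)$ holds. Each $\varphi_j$ with
$j\le k$ fails on the idle trace, so it has a conjunct $p_{v_j}$. An edge that
satisfies $\varphi_j$ contains $v_j$, so $\{v_1,\dots,v_k\}$ is a vertex cover.

Thus $G$ has a cover of size at most $k$ if and only if the maximum likelihood is
positive, that is, if and only if an optimal discriminant satisfies $(*)$.
Building the instance and testing $(*)$ take polynomial time. \qed
\end{proof}

\section{Reduction Analysis}

The proof of the theorem is complete. This section records what else the
reduction gives and then treats the case of two labels.

\subsection{Approximation, Negation, and Noise}
\label{sec:consequences}

\head{Approximation.}
If the maximum likelihood is positive, then any discriminant that attains a
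positive fraction of it satisfies $(*)$. Hence, unless $\mathrm{P}=\mathrm{NP}$,
no polynomial-time algorithm guarantees a positive fraction of the optimum, even
a fraction that depends on the instance.

\head{Negated Predicates.}
A conjunction of literals that fails on the idle trace contains an unnegated
predicate. The proof therefore holds unchanged if conjunctions may also contain
negated predicates.

\head{Noisy Labels.}
Hardness of exact maximization does not depend on zero probabilities. Give the
edges the distribution proportional to $(2,\dots,2,1)$, and give the idle trace
the one proportional to $(1,\dots,1,2)$. Now $(*)$ says that every trace receives
one of its most probable labels. If some discriminant satisfies $(*)$, then every
optimal one does, so the same test decides vertex cover. This also applies when
the product in $\lambda$ is replaced by an average, which is the \emph{weighted
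accuracy} of~\cite{TCCST17}.

\subsection{Two-Label Instances}
\label{sec:two}

For $K=2$, positivity can be decided in polynomial time. Let $\varphi$ be the
conjunction of all predicates that hold in every trace with $d_i(\ell_2)=0$. It
accepts these traces, and it implies every other conjunction that accepts them.
So the maximum likelihood is positive exactly when $\varphi$ rejects every trace
with $d_i(\ell_1)=0$. Unless $\mathrm{P}=\mathrm{NP}$, a reduction with two labels
must therefore compare positive likelihoods, which is the step that the proof of
Theorem~\ref{thm:main} avoids.

One identity suffices for that comparison. We use the fact that it is NP-hard to
find a \emph{maximum cut} of a simple graph, that is, a partition of the vertices
into two sides with the most edges between them~\cite{GJS76}.

\begin{proposition}\label{prop:two}
Finding a conjunctive discriminant of maximum likelihood is NP-hard for $K=2$,
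even if all probabilities are positive.
\end{proposition}

\begin{proof}
For a graph on $\{1,\dots,m\}$, the cut given by $x\in\{0,1\}^m$ has size
\[
q(x)=\sum_{\{u,v\}\in E}(x_u-x_v)^2=\sum_{u\le v}c_{uv}\,x_ux_v ,
\]
where expanding the squares gives integers $c_{uv}$ with $|c_{uv}|\le m$. For
each $u\le v$, take a trace in which only $p_u$ and $p_v$ are false, with the
distribution determined by $d_{uv}(\ell_1)=2^{c_{uv}}d_{uv}(\ell_2)$. These
probabilities have $O(m)$ bits.

Discriminants $\Psi=\tup{\varphi_1,\true}$ correspond bijectively to vectors $x$,
with $x_u=1$ when $p_u$ is absent from $\varphi_1$. The trace for $u,v$ receives
$\ell_1$ exactly when $x_ux_v=1$. Hence
\[
\lambda(\Psi)=\prod_{u\le v}2^{c_{uv}x_ux_v}\,d_{uv}(\ell_2)
=2^{q(x)}\prod_{u\le v}d_{uv}(\ell_2).
\]
The last product is positive and independent of $\Psi$, so an optimal
discriminant gives a maximum cut. \qed
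\end{proof}

\section{Related Work}

\head{Trace Discrimination.}
The problem and its NP-hardness are due to Tizpaz-Niari et al.~\cite{TCCST17}.
Later papers on performance debugging~\cite{TCCT18} and functional side
channels~\cite{TCT18} cite that theorem for the hardness of their own learning
problems.

\head{Small Consistent Formulae.}
The closest antecedent of our proof is Haussler's reduction from set cover to
finding a shortest conjunction consistent with a sample~\cite{Haussler88}. In its
dual form, it has one example per element and a single all-false example. Our
truth valuations are that sample, specialized to graphs. Condition $(*)$ asks for
a consistent $k$-term DNF formula, a problem that Pitt and Valiant~\cite{PV88}
showed to be NP-hard. Examples that allow every label but one, as our edges do,
appear in a hardness result of Beygelzimer et al.~\cite{BPSTWZ19} for multiclass
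linear classifiers. Our contribution is the observation that such examples let
the number of labels impose Haussler's size bound, although trace-set
discrimination puts no bound on the length of a conjunction.

\head{Maximum Agreement.}
Angluin and Laird~\cite{AL88} proved that it is NP-hard to find a monotone
conjunction with the fewest errors on a sample. Diochnos~\cite[Sect.~4.3.2]{D26}
gives a recent exposition of this result by reduction from vertex cover. There,
as in~\cite{TCCST17}, the size of the cover is read from the value of the
objective. In our proof of Theorem~\ref{thm:main}, the objective is only tested
against zero. Hardness of approximating the maximum agreement is studied
in~\cite{BEL03,BB06,FGRW12}. We believe that maximum cut has already been used in
that line of work, and we do not claim its use in Proposition~\ref{prop:two} as
new. The quadratic expression for a cut is classical; see~\cite{BH02}.

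\section{Conclusion}

\head{Summary.}
One idle trace forces each of $k$ conjunctions to name a vertex, and the edge
traces force these vertices to form a cover. This proves that maximum likelihood
conjunctive discriminants are NP-hard to find, and to approximate within any
factor. With two labels, hardness follows by writing the size of a cut as a
log-likelihood, up to an additive constant.

\head{Future Work.}
Both reductions choose the truth valuations freely, whereas the methods called in
a real run are constrained by the call graph. It would be useful to know which
such constraints make the problem tractable.

\end{document}
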